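# A BOUND ON THE LOWER DEVIATION PROBABILITY FOR MAXIMA AND NORMS OF SUMS OF INDEPENDENT SQUARE-INTEGRABLE RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider finitely many sums of square-integrable functions of the same independent variables. We show that their maximum falls below its expectation by no more than one fixed convex combination of the sums does, up to an error with a sub-Gaussian tail. The variance parameter is of the kind found in Talagrand's inequality, but no boundedness or higher moments are assumed. For a sum of independent symmetric square-integrable vectors in a separable Banach space, the lower tail of the norm is purely sub-Gaussian. For centered vectors this holds below half the expected norm, and the factor one half is optimal. These results follow from an extension of Maurer's inequality in which one-sided boundedness is required only on average.

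Key words and phrases: Deviation bounds, Talagrand's inequality, empirical processes, convex functions, heavy tails.

2020 *Mathematics Subject Classification.* Primary 60E15; Secondary 60G50, 60B11.

## 1. Introduction

Let $X=(X_1,\dots,X_n)$ have independent components and let $X'$ be an independent copy of $X$. Take a finite family of sums $S_k=\sum_i f_{k,i}(X_i)$ with square-integrable terms. Write $Z=\max_k S_k$, let $\tau=\tau(X)$ be the first index at which the maximum is attained, and set

$$L=\sum_k \Pr\{\tau=k\}\,S_k,\qquad V=\sum_i E\left[\big(f_{\tau,i}(X_i)-f_{\tau,i}(X_i')\big)^2\right].$$

We prove that, with no further assumption, for every $t>0$

$$\Pr\big\{E[Z]-Z\ \ge\ E[L]-L+t\big\}\le \exp\left(\frac{-t^2}{16V}\right). \tag{1.1}$$

The number $V$ is a standard Efron–Stein bound for the variance of $Z$, and $L$ is an ordinary sum of independent real variables. Thus, however large the family, bounding the lower tail of $Z$ reduces to bounding that of a single sum.

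The model for such a result is the inequality

$$\Pr\{E[S]-S\ge t\}\le\exp\left(\frac{-t^2}{2\sum_i E[X_i^2]}\right) \tag{1.2}$$

for a sum $S$ of independent non-negative $X_i$, given by Maurer [15] (see also Pinelis and Utev [19]). It obtains a Gaussian tail from second moments alone. Oliveira [17] found a counterpart for positive semidefinite matrices. Both results depend on positivity.

For maxima of sums with terms of either sign, the basic result is Talagrand's inequality [22]. Its variance term is $E[\max_k\sum_i f_{k,i}(X_i)^2]$, which is at least $V/4$, and it requires uniformly bounded terms. Sharper bounds for the lower tail were found by Klein and Rio [12] and Samson [20]. The extensions to unbounded terms in [1], [3], [5] and [13] involve further information on the tails of the terms or of their envelope.

The comparison of $Z$ with $L$ is suggested by the pointwise inequality $Z\ge L$, a version of which is used in [8, Corollary 6]. That inequality only controls deviations below $E[L]$, and the gap $E[Z]-E[L]$ may be far larger than $\sqrt V$. Inequality (1.1) recovers this gap.

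Often $L$ is constant by symmetry, and the lower tail of $Z$ is then sub-Gaussian even if every $S_k$ has heavy tails on both sides. In particular, if $S$ is a sum of independent symmetric square-integrable vectors $X_i$ in a separable Banach space, we obtain

$$\Pr\{E\|S\|-\|S\|\ge t\}\le\exp\left(\frac{-t^2}{16\,E\big[\sup_{\|\varphi\|\le1}\sum_i\varphi(X_i)^2\big]}\right). \tag{1.3}$$

This is the lower half of Talagrand's inequality with the boundedness hypothesis and the Poisson term both removed. To our knowledge (1.1) and (1.3) are new.

Section 2 proves a general theorem and deduces (1.1) and its analogue for convex functions. Section 3 relates these results to earlier bounds, and Section 4 treats norms. Throughout, $X_i$ has law $\mu_i$ on a measurable space $\Omega_i$, $\Omega=\prod_i\Omega_i$, and all functions are measurable. We write $[m]=\{1,\dots,m\}$ and $x_\pm=\max(\pm x,0)$, and we read $\exp(-t^2/0)$ as $0$.

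## 2. Statement and Proof of the Main Result

In the following theorem $\Delta_i(x,w)$ is a price for changing the $i$-th coordinate of $x$ to $w$. It may be unbounded in both arguments. Only its average over $x$ must be bounded above. The formulation with two functions follows Maurey [16] and is used in Section 4.

**Theorem 2.1.** *Let $F,G:\Omega\to\mathbb R$ with $F(X)$ and $G(X)$ integrable, and let $\Delta_i:\Omega\times\Omega_i\to\mathbb R$ satisfy*

$$G(x)-F(y)\le\sum_{i\in J}\Delta_i(x,y_i) \tag{2.1}$$

*whenever $J\subseteq[n]$ and $x,y\in\Omega$ agree outside $J$. Suppose that $b_i\ge0$, that for $\mu_i$-almost every $w$ the variable $\Delta_i(X,w)$ is integrable with $E[\Delta_i(X,w)]\le b_i$, and that*

$$\sigma_i^2=\int \operatorname{Var}\big(\Delta_i(X,w)\big)\,d\mu_i(w)<\infty .$$

*Set $v=\sum_i(\sigma_i^2+b_i^2)$. Then for $\beta\ge0$ and $t>0$*

$$\ln E\left[e^{\beta(E[G(X)]-F(X))}\right]\le 2\beta^2v, \tag{2.2}$$

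$$\Pr\{E[G(X)]-F(X)\ge t\}\le\exp\left(\frac{-t^2}{8v}\right). \tag{2.3}$$

*If $E[\Delta_i(X,w)]=b_i$ for all $i$ and almost every $w$, then the left side of (2.2) is also at most*

$$\frac{\beta^2v}{2}+C\beta^3\sum_iE\big[|\Delta_i(X,X_i')|^3\big], \tag{2.4}$$

*where $C$ is an absolute constant.*

In the proof we replace each $X_i$ by a large sample and delete the sample points one at a time. A deleted point may still be used, at a price equal to the average of $\Delta_i$ over the remaining points. The first lemma below bounds the loss from one deletion, and the second is used to add up the losses.

For a positive function $h$ on a finite set $A$, let $\|h\|_{q,A}$ be its $L^q$ norm for the uniform probability on $A$. Put $q_m=m/(m-1)$, with $q_1=\infty$. Define non-negative convex functions on $\mathbb R$ by

$$\omega_1(d)=\frac{d^2}{2},\qquad \omega_l(d)=\frac4{l^2}\int_0^{d_+}\min(\theta,\theta^2)\,d\theta+(d-1)_+\quad(l\ge2).$$

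**Lemma 2.2.** *Let $l\ge1$, $m=l+1$, $h:[m]\to(0,\infty)$ and $d_1,\dots,d_m\in\mathbb R$. Then*

$$\ln\|h\|_{q_m,[m]}\le\frac1m\sum_{z=1}^m\Big(\max\big\{\ln\|h\|_{q_l,[m]\setminus\{z\}},\ \ln h(z)-d_z\big\}+\omega_l(d_z)\Big).$$

*Proof.* Let $l=1$. We may assume $h(1)\le h(2)=1$. Put $\delta=\min\{-\ln h(1),|d_2|\}$. The two maxima are at least $0$ and $-\delta$ respectively, while

$$\ln\|h\|_{2,[2]}\le\frac12\ln\frac{1+e^{-2\delta}}2=-\frac\delta2+\frac12\ln\cosh\delta\le-\frac\delta2+\frac{d_2^2}4 .$$

This proves the case $l=1$.

Now let $l\ge2$, $q=q_l$ and $s=q_m/q=1-l^{-2}$. Scale $h$ so that the numbers $u_z=h(z)^q$ have average $1$; then $0<u_z<m$. For $0<u<m$ define

$$\theta(u)=\frac1q\ln\frac{lu}{m-u},\qquad g(u)=\frac{u^s-1}{s}-\ln\frac{m-u}{l}-\frac ml(u-1).$$

The $z$-th maximum, multiplied by $q$, equals $\ln\frac{m-u_z}{l}+q(\theta(u_z)-d_z)_+$. Moreover

$$q\ln\|h\|_{q_m,[m]}=\frac1s\ln\Big(\frac1m\sum_zu_z^s\Big)\le\frac1m\sum_z\frac{u_z^s-1}{s}.$$

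Since $\sum_z(u_z-1)=0$, it suffices to show that for $0<u<m$ and $d\in\mathbb R$

$$\frac{g(u)}q-(\theta(u)-d)_+\le\omega_l(d). \tag{2.5}$$

We have $g(1)=0$ and

$$g'(u)=u^{-1/l^2}-1+\frac{u-1}{l(m-u)}.$$

If $u\le1$, then $u^{-1/l^2}-1\ge(1-u)/l^2$ and $m-u\ge l$. Hence $g'\ge0$ and $g\le0$ on $(0,1]$, which gives (2.5) there.

If $u\ge1$, Bernoulli's inequality gives $u^{-1/l^2}-1\le(1/u-1)/l^2$, so that

$$g'(u)\le\frac{m(u-1)^2}{l^2u(m-u)}=q\,\theta'(u)\Big(\frac{u-1}{l}\Big)^2 .$$

The map $\theta$ is an increasing bijection from $[1,m)$ to $[0,\infty)$. Define $\rho$ on $[0,\infty)$ by $\rho(\theta(u))=(u-1)^2/l^2$. Then $0\le\rho\le1$, and therefore

$$\frac{g(u)}q-(\theta(u)-d)_+\le\int_0^{\theta(u)}\rho-(\theta(u)-d)_+\le\int_0^{d_+}\rho .$$

It remains to check that $\rho(\theta)\le4\theta^2/l^2$ for $\theta\le1$. If $1\le u\le3$ and $u<m$, then $\ln u\ge(u-1)/2$ and $\ln\frac{l}{m-u}\ge(u-1)/l$. Since $l\ge2$, this gives

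$$\theta(u)\ge\frac{l-1}{l}\Big(\frac12+\frac1l\Big)(u-1)\ge\frac{u-1}2 .$$

By monotonicity, $\theta(u)\le1$ forces $u\le3$. Hence $u-1\le2\theta(u)$ whenever $\theta(u)\le 1$, as required. □

The next lemma is classical. It combines Kac's formula ([10], see also [21]) with Kingman's bound [11], whose short proof we recall.

**Lemma 2.3.** *Let $\eta_1,\eta_2,\dots$ be independent and identically distributed, with mean $b<1$ and finite variance $\sigma^2$. Then*

$$\sum_{l\ge1}E\Big[\Big(\frac{\eta_1+\dots+\eta_l}{l}-1\Big)_+\Big]\le\frac{\sigma^2}{2(1-b)}.$$

*Proof.* Put $T_l=\sum_{r\le l}(\eta_r-1)$, $M_N=\max(0,T_1,\dots,T_N)$ and $c=1-b$. Kac's formula states that $E[M_N]=\sum_{l\le N}E[(T_l)_+]/l$.

Let $U=M_N+\eta_{N+1}-1$. Then $U_+$ has the law of $M_{N+1}$, and $M_{N+1}\ge M_N$. Thus $E[U_-]=E[M_{N+1}]-E[M_N]+c\ge c$, and

$$E[M_N^2]+c^2\le E[U_+^2]+E[U_-^2]=E[M_N^2]-2cE[M_N]+\sigma^2+c^2 .$$

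Hence $E[M_N]\le\sigma^2/(2c)$ for every $N$. □

*Proof of Theorem 2.1.* By scaling, it is enough to prove (2.2) and (2.4) for $\beta=1$. Remove the exceptional null sets from the $\Omega_i$, and add the non-negative number $b_i-E[\Delta_i(X,w)]$ to $\Delta_i(x,w)$. This preserves (2.1) and $\sigma_i$, so we may assume that

$$E[\Delta_i(X,w)]=b_i\quad\text{for all } i \text{ and } w .$$

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$, independent of $X'$, and put

$$A_{i,l}=\frac1l\sum_{r=1}^l\Delta_i(X^{(r)},X_i').$$

Let $K=\{i:b_i\ge1/2\}$ and $I=[n]\setminus K$. Set $c_i=b_i$ for $i\in K$ and $c_i=\sum_{l\ge1}E[\omega_l(A_{i,l})]$ for $i\in I$. The first three steps will show that

$$\ln E\big[e^{-F(X)}\big]+E[G(X)]\le\sum_ic_i. \tag{2.6}$$

*Step 1. A potential.* Fix $y_K=(y_i)_{i\in K}$ such that $F(X_I,y_K)$ is integrable. Almost every $y_K$ has this property. Fix $N\ge2$, and for $a\in[N]^n$ write $X^a=(X_1^{(a_1)},\dots,X_n^{(a_n)})$.

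A *stage* is a pair $(l,j)$ with $1\le l\le N-1$ and $0\le j\le n$. At this stage put $m_i=l$ for $i\le j$ and $m_i=l+1$ for $i>j$, and set

$$B=\prod_i[m_i],\qquad D_i(w)=\frac1{|B|}\sum_{a\in B}\Delta_i(X^a,w).$$

A *pinning* $\pi$ consists of a set $J$ with $K\subseteq J\subseteq[n]$ and, for each $i\in J\setminus K$, a choice $y_i=X_i^{(r)}$ with $m_i<r\le N$. For $i\notin J$ put $y_i=X_i^{(a_i)}$. Then $e^{-F(y)}$ is a function of the free indices $a_i\in[m_i]$, $i\notin J$.

Take the $L^{q_l}$ norm of this function in the free indices with $i\le j$, and then the $L^{q_{l+1}}$ norm in those with $i>j$, both for the uniform probability. Call the result $Q(\pi)$ and define

$$\Psi_{l,j}=\max_\pi\Big(\ln Q(\pi)-\sum_{i\in J}D_i(y_i)\Big).$$

This variable is integrable. Indeed, each of the finitely many values $F(y)$ involved has the law of $F(X_I,y_K)$, and each pinned $y_i$ is either constant or a copy of $X_i$ independent of all $X^a$ with $a\in B$. Note also that $\Psi_{l,n}=\Psi_{l-1,0}$ for $l\ge2$. The stages therefore form a single sequence from $(N-1,0)$ to $(1,n)$.

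*Step 2. One deletion.* We claim that

$$E[\Psi_{l,j-1}]\le E[\Psi_{l,j}]+1_{\{j\in I\}}E[\omega_l(A_{j,l})]. \tag{2.7}$$

Let $m=l+1$. For $z\in[m]$, let $\Psi^z$ and $D_i^z$ denote $\Psi_{l,j}$ and the averages $D_i$ at stage $(l,j)$, computed after exchanging $X_j^{(z)}$ and $X_j^{(m)}$. In terms of the original sample, the index $a_j$ now ranges over $[m]\setminus\{z\}$, and $X_j^{(z)}$ has become available for pinning. Each $\Psi^z$ has the law of $\Psi_{l,j}$. For every $w$, the average of $D_i^z(w)$ over $z$ is the value of $D_i(w)$ at stage $(l,j-1)$.

Fix the sample and let $\pi$, with pinned set $J$, attain the maximum in $\Psi_{l,j-1}$. It remains an admissible pinning for each $\Psi^z$. Put $\Lambda^z=\sum_{i\in J}D_i^z(y_i)$. With $Q(\pi)$ evaluated at stage $(l,j-1)$, we have

$$\Psi_{l,j-1}=\ln Q(\pi)-\frac1m\sum_z\Lambda^z .$$

If $j\in J$, the deletion does not change $Q(\pi)$, and so $\Psi_{l,j-1}\le\frac1m\sum_z\Psi^z$. This proves (2.7) for $j\in K$.

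Suppose that $j\notin J$. Let $h(z)$ be the iterated norm of $e^{-F(y)}$ over the other free indices when $y_j=X_j^{(z)}$. Before the deletion, $Q(\pi)=\|h\|_{q_m,[m]}$. After it, the index $a_j$ belongs to the inner norm, whose exponent $q_l$ is the larger of the two. By Minkowski's integral inequality, used as in the tensorization argument of [2], the new value of $Q(\pi)$ is at least $\|h\|_{q_l,[m]\setminus\{z\}}$.

We may instead enlarge $\pi$ by pinning $y_j=X_j^{(z)}$. The norm is then $h(z)$ and the additional price is $d_z=D_j^z(X_j^{(z)})$. Hence

$$\Psi^z\ge\max\big\{\ln\|h\|_{q_l,[m]\setminus\{z\}},\ \ln h(z)-d_z\big\}-\Lambda^z,$$

and Lemma 2.2 gives

$$\Psi_{l,j-1}\le\frac1m\sum_z\big(\Psi^z+\omega_l(d_z)\big).$$

The numbers $d_z$ do not depend on $\pi$, and $\omega_l\ge0$, so this inequality holds whether or not $j\in J$.

To bound $E[\omega_l(d_z)]$ we use Hoeffding's averaging device [7, Section 5]. Every side of the box left after deleting $z$ has at least $l$ elements. Choose an injection of $[l]$ into each side. This produces $l$ points $a^1,\dots,a^l$ of the box, any two of which differ in every coordinate. Consequently

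$$\frac1l\sum_{r=1}^l\Delta_j\big(X^{a^r},X_j^{(z)}\big)$$

has the law of $A_{j,l}$. The average of this expression over all choices of injections is $d_z$. By convexity $E[\omega_l(d_z)]\le E[\omega_l(A_{j,l})]$, and (2.7) follows.

*Step 3. The first and last stages.* At stage $(1,n)$ the box is a single point. For every pinning, $y$ agrees with $X^{(1)}$ outside $J$, so (2.1) gives $\Psi_{1,n}\le-G(X^{(1)})$. Summing (2.7) over all stages, we find

$$E[\Psi_{N-1,0}]\le-E[G(X)]+\sum_{i\in I}c_i .$$

At stage $(N-1,0)$ we have $J=K$, the expected price is $\sum_{i\in K}b_i$, and $Q(\pi)$ is at least the average of $e^{-F(y)}$ over the free indices. Let $F_1,F_2,\dots$ be independent copies of $F(X_I,y_K)$. The same averaging device and the concavity of the logarithm give

$$E\Big[\ln\Big(\frac1N\sum_{r\le N}e^{-F_r}\Big)\Big]\le E[\ln Q(\pi)]\le-E[G(X)]+\sum_ic_i .$$

The variables $\ln(\frac1N\sum_r e^{-F_r})+\frac1N\sum_rF_r$ are non-negative by Jensen's inequality. By the strong law of large numbers they converge almost surely to $\ln E[e^{-F_1}]+E[F_1]$, even if this limit is infinite. Fatou's lemma therefore yields

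$$\ln E[e^{-F_1}]\le-E[G(X)]+\sum_ic_i.$$

Exponentiating and integrating over $y_K$ proves (2.6).

*Step 4. The total loss.* For $i\in K$ we have $c_i=b_i\le2b_i^2$. For $i\in I$ we use $E[A_{i,l}^2]=b_i^2+\sigma_i^2/l$, the bound $\omega_l(d)\le2d^2/l^2+(d-1)_+$ for $l\ge2$, and Lemma 2.3 conditionally on $X_i'$. This gives

$$c_i\le\frac{b_i^2+\sigma_i^2}{2}+2\sum_{l\ge2}\Big(\frac{b_i^2}{l^2}+\frac{\sigma_i^2}{l^3}\Big)+\frac{\sigma_i^2}{2(1-b_i)}\le2(b_i^2+\sigma_i^2),$$

because $\sum_{l\ge2}l^{-2}<3/4$, $\sum_{l\ge2}l^{-3}<1/4$ and $b_i<1/2$. This proves (2.2). Markov's inequality with $\beta=t/(4v)$ gives (2.3); if $v=0$, let $\beta\to\infty$.

For (2.4), put $\gamma_i=E[|\Delta_i(X,X_i')|^3]$. If $i\in K$, then $c_i\le4b_i^3\le4\gamma_i$. If $i\in I$ and $l\ge2$, then

$$\omega_l(d)\le\frac{4|d|^3}{3l^2}+4|d-b_i|^3 .$$

Jensen's inequality gives $E[|A_{i,l}|^3]\le\gamma_i$. The Marcinkiewicz–Zygmund inequality, applied conditionally on $X_i'$, gives $E[|A_{i,l}-b_i|^3]\le C'l^{-3/2}\gamma_i$ with $C'$ absolute. Summing over $l$, we obtain $c_i\le(b_i^2+\sigma_i^2)/2+C\gamma_i$. □

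The condition on the averages of the $\Delta_i$ can be removed by subtracting one sum from $F$.

**Corollary 2.4.** *Suppose that (2.1) holds with $G=F$, that $Z=F(X)$ is integrable, and that $V=\sum_iE[\Delta_i(X,X_i')^2]<\infty$. Put $\bar\Delta_i(w)=E[\Delta_i(X,w)]$ and $L=-\sum_i\bar\Delta_i(X_i)$, and let $t>0$.*

(1) *We have*
$$\Pr\{E[Z]-Z\ge E[L]-L+t\}\le\exp\left(\frac{-t^2}{16V}\right).$$

(2) *For $p\ge2$,*
$$\|(E[Z]-Z)_+\|_p\le\|(E[L]-L)_+\|_p+\sqrt{8pV}.$$

(3) *If each $\bar\Delta_i$ is almost everywhere constant, then*
$$\Pr\{E[Z]-Z\ge t\}\le\exp\left(\frac{-t^2}{8V}\right).$$

*Proof.* The functions $\bar\Delta_i$ are square-integrable, and after removing null sets they are defined everywhere. In case (3), take $b_i=(\bar\Delta_i)_+$ in Theorem 2.1; then $v\le V$.

For (1), the function $R(x)=F(x)+\sum_i\bar\Delta_i(x_i)$ satisfies (2.1), in place of both $F$ and $G$, with

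$$\Delta_i^*(x,w)=\big(\Delta_i(x,w)-\bar\Delta_i(w)\big)+\bar\Delta_i(x_i).$$

The expectation of $\Delta_i^*(X,w)$ does not depend on $w$, and

$$E[\Delta_i^*(X,X_i')^2]\le2E\big[(\Delta_i(X,X_i')-\bar\Delta_i(X_i'))^2\big]+2E[\bar\Delta_i(X_i)^2]=2E[\Delta_i(X,X_i')^2].$$

So (1) follows from (3) applied to $R(X)=Z-L$.

Integrating (1) shows that the $p$-th moment of $(E[R(X)]-R(X))_+$ is at most $(16V)^{p/2}\Gamma(1+p/2)\le(8pV)^{p/2}$. The triangle inequality gives (2). □

**Corollary 2.5.**

(1) *With $Z$, $L$ and $V$ as in the introduction, (1.1) holds, and for $p\ge2$*
$$\|(E[Z]-Z)_+\|_p\le\max_k\|(E[S_k]-S_k)_+\|_p+\sqrt{8pV}. \tag{2.8}$$

(2) *Let the $X_i$ be real and let $F:\mathbb R^n\to\mathbb R$ be convex and differentiable. Suppose that $Z=F(X)$ and $\nabla F(X)$ are integrable and that*
$$V=\sum_iE\big[(\partial_iF(X))^2(X_i-X_i')^2\big]<\infty.$$
*Then (1.1) holds with $L=\langle E[\nabla F(X)],X\rangle$. If $E[\nabla F(X)]=0$, then $\Pr\{E[Z]-Z\ge t\}\le\exp(-t^2/(8V))$.*

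*Proof.* For (1) take $\Delta_i(x,w)=f_{\tau(x),i}(x_i)-f_{\tau(x),i}(w)$. Condition (2.1) holds because the maximum at $y$ is at least the value at $y$ of the sum with index $\tau(x)$. For (2) take $\Delta_i(x,w)=\partial_iF(x)(x_i-w)$ and use convexity.

In both cases $L$ differs by a constant from the sum in Corollary 2.4, which gives the tail bounds. Inequality (2.8) follows because $L$ is a convex combination of the $S_k$. □

## 3. Comparison to Other Bounds

For a sum of non-negative variables, (2.1) holds with $\Delta_i(x,w)=x_i$, and $v=\sum_iE[X_i^2]$. Thus (2.3) gives (1.2) with $8$ in place of $2$. With third moments, (2.4) restores the constant $2$ for moderate deviations: the choice $\beta=t/v$ gives the bound

$$\exp\Big(-\frac{t^2}{2v}+\frac{Ct^3}{v^3}\sum_i\gamma_i\Big).$$

The coefficient $1/2$ in (2.4) cannot be lowered, since a sum of Bernoulli variables with parameter $\varepsilon$ has variance $(1-\varepsilon)v$.

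More generally, when $G=F$ and the $\Delta_i(x,w)$ do not depend on $w$, inequality (2.3) holds with constant $2$ by Marton's transportation inequality ([14], see [4, Chapter 8]). The new feature of Theorem 2.1 is that $\Delta_i$ may depend on $w$ with only square-integrability. This matters already for $F(x)=|\sum_ix_i|$ on $\mathbb R^n$. One new coordinate can cancel the whole sum, so a price independent of $w$ must be at least $F(x)$ for every $i$. Transport costs which account for the new value $w$ were introduced by Samson ([20], see also [6, Section 6]), whose work is the closest to ours. His tail bounds for maxima are of Bernstein or Bennett type and use boundedness of the terms on at least one side.

For Gaussian vectors, Paouris and Valettas [18] proved a sub-Gaussian lower tail for every convex function, with the true variance as parameter. In that setting their result is stronger than ours, up to constants. For arbitrary distributions the natural comparison is with the following result.

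**Theorem 3.1** (Boucheron, Bousquet, Lugosi and Massart [3, Theorem 4]). *Let $Z=F(X)$, let $Z_i'$ be obtained by replacing $X_i$ with $X_i'$, and put $V^+=\sum_iE[(Z-Z_i')_+^2\mid X]$. If $M$ is a random variable with $(Z-Z_i')_+\le M$ for all $i$, then for $p\ge2$*

$$\|(E[Z]-Z)_+\|_p\le\sqrt{4.16\,p\,\max\big\{\|V^+\|_{p/2},\ p\|M\|_p^2\big\}}. \tag{3.1}$$

This theorem needs no structural hypothesis such as (2.1), and $E[V^+]$ may be smaller than our $V$. On the other hand, (3.1) involves higher moments of the variance term and of the largest increment. In (2.8) the variance term enters only through its expectation, and higher moments are taken of one sum at a time.

To see the difference, take a finite simple graph with independent symmetric square-integrable weights $X_e$ on its edges. Let $Z$ be the spin glass free energy

$$Z=\ln\sum_{s}\exp\Big(\sum_{e=\{a,b\}}X_es_as_b\Big),$$

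where $s$ ranges over all assignments of signs to the vertices. This is a convex function of the weights, with partial derivatives in $[-1,1]$. Reversing the signs of all weights at one endpoint of $e$ preserves their joint law and reverses the derivative in $X_e$. The mean gradient therefore vanishes, and Corollary 2.5 gives

$$\Pr\{E[Z]-Z\ge t\}\le\exp\left(\frac{-t^2}{16\sum_eE[X_e^2]}\right)$$

on every graph. If the weights have no moments beyond the second, the right side of (3.1) is infinite for every $p>2$.

There is no counterpart of (2.8) for the upper tail. Let $n=1$, let $X_1$ be $0$ with probability $1-\delta$ and otherwise uniform on $[d]$, and put $S_k=\delta^{-1/2}1_{\{X_1=k\}}$ for $k\in[d]$. Then $V\le2$, and $\max_k\|S_k\|_p\to0$ as $d\to\infty$. However,

$$\|(Z-E[Z])_+\|_p=(1-\delta)\delta^{1/p-1/2},$$

which for $p>2$ is unbounded as $\delta\to0$.

For bounded terms, then, the known inequalities remain preferable in that they control both tails with good constants. For unbounded terms, (2.8) shows that the lower tail is controlled by $V$ and the individual sums, while the upper tail is not.

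## 4. Norms

For norms the correction $L$ can be eliminated by a suitable choice of center. The resulting bound applies to all balls of a given radius, so it is an estimate of the Lévy concentration function.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be independent centered random vectors in a separable real Banach space $\mathcal B$, with $E\|X_i\|^2<\infty$. Set $S=\sum_iX_i$ and*

$$r(S)=\inf_{a\in\mathcal B}E\|S-a\|,\qquad \Sigma^2=E\Big[\sup_{\varphi\in\mathcal B^*,\,\|\varphi\|\le1}\sum_i\varphi(X_i)^2\Big]\le\sum_iE\|X_i\|^2 .$$

*Then for $t>0$*

$$\sup_{a\in\mathcal B}\Pr\{\|S-a\|\le r(S)-t\}\le\exp\left(\frac{-t^2}{16\Sigma^2}\right). \tag{4.1}$$

*Always $r(S)\ge\frac12E\|S\|$, and $r(S)=E\|S\|$ if $S$ is symmetric. In particular (1.3) holds.*

*Proof.* Let $\mu$ be the law of $X$. The number $r(S)$ is the distance in $L^1(\mu;\mathcal B)$ from $S$ to the subspace of constants. By the Hahn–Banach theorem, some functional of norm at most one vanishes on the constants and takes the value $r(S)$ at $S$. Every such functional is given by integration against a weak\*-measurable map $x\mapsto\varphi_x$ into the unit ball of $\mathcal B^*$ (see [9, Chapter VII]). Thus

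$$E[\varphi_X(w)]=0\quad\text{for all }w\in\mathcal B,\qquad E[\varphi_X(S)]=r(S).$$

By separability, $\varphi_x(w)$ is jointly measurable in $(x,w)$. Fix $a\in\mathcal B$ and define

$$F(y)=\Big\|\sum_iy_i-a\Big\|,\qquad G(x)=\varphi_x\Big(\sum_ix_i-a\Big),\qquad\Delta_i(x,w)=\varphi_x(x_i-w).$$

Condition (2.1) holds because $F(y)\ge\varphi_x(\sum_iy_i-a)$. We have $E[G(X)]=r(S)$, and $E[\Delta_i(X,w)]=E[\varphi_X(X_i)]$ does not depend on $w$. Let $b_i$ be the positive part of this number. Since $X_i'$ is centered and independent of $X$,

$$v\le\sum_iE[\varphi_X(X_i-X_i')^2]=E\Big[\sum_i\varphi_X(X_i)^2\Big]+E\Big[\sum_i\varphi_X(X_i')^2\Big]\le2\Sigma^2 .$$

Now (4.1) follows from (2.3).

For any $a$ we have $\|a\|=\|E[S-a]\|\le E\|S-a\|$, and hence $E\|S\|\le2E\|S-a\|$. If $S$ is symmetric, then $2E\|S\|\le E\|S-a\|+E\|S+a\|=2E\|S-a\|$. These inequalities give the assertions about $r(S)$. □

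Without symmetry the factor $1/2$ is best possible.

**Proposition 4.2.** *Let $\lambda>1/2$. There are no constants $C,c>0$ such that*

$$\Pr\{\|S\|\le\lambda E\|S\|-t\}\le C\exp(-ct^2/\Sigma^2)$$

*holds for all $t>0$ and all sums of independent centered bounded vectors in finite-dimensional normed spaces.*

*Proof.* Choose $\varepsilon\in(0,1/2)$ such that $\kappa=\lambda(1-2\varepsilon)-1/2>0$, and give $\mathbb R^d$ the maximum norm. Let $X_1,\dots,X_n$ be independent vectors with independent coordinates, each equal to $1-\varepsilon$ with probability $\varepsilon$ and to $-\varepsilon$ otherwise. Independently let $X_0=\zeta\cdot(1,\dots,1)$, where $\zeta$ takes each of the values $\pm(1/2-\varepsilon)n$ with probability $1/(2n)$ and is otherwise $0$. For $S=X_0+\dots+X_n$ we have $\Sigma^2\le n+n/4$.

Since $E[\zeta]=0$, the expected largest coordinate of $S$ equals that of $X_1+\dots+X_n$, which tends to $(1-\varepsilon)n$ as $d\to\infty$. So $E\|S\|\ge(1-2\varepsilon)n$ for large $d$.

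All coordinates of $X_1+\dots+X_n$ lie in $[-\varepsilon n,(1-\varepsilon)n]$, so $\|S\|\le n/2$ whenever $\zeta<0$. With $t=\kappa n$, the proposed inequality would give $1/(2n)\le C\exp(-4c\kappa^2n/5)$. This fails for large $n$. □

The same example shows that the term $E[L]-L$ cannot be omitted from (1.1), even when $Z$ is the norm of a centered sum.

## 5. Conclusion

The Gaussian lower tail in (1.2) extends well beyond non-negative sums. What it requires is a square-integrable price, in the sense of (2.1), whose average is bounded above. Every finite maximum of square-integrable sums satisfies this condition after one explicit sum has been subtracted.

We have not determined the best constant in (2.3), which lies between $2$ and $8$. In view of (2.4), it is natural to ask whether it equals $2$, as it does in (1.2).
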